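# Training Quantized Nets: Sharp Limits on the Concentration of Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic rounding (SR) trains a network without a full-precision copy of its weights. Li et al. (2017) showed that, as the learning rate vanishes, the stationary distribution of SR tends to a limit with full support. This does not say how concentrated the limit can be, or whether a learning rate schedule can do better. We answer both questions for general non-convex losses. Our main result is a non-asymptotic inequality that bounds the entropy of the iterates from below by a sum of logarithmic noise-to-signal ratios, one per weight. It holds on every product grid, for every adaptive schedule and for arbitrarily correlated gradient noise, and its leading constant is optimal. Under two-sided bounds on the gradient magnitudes, we find the exact largest mass that the limiting distribution can put on any given number of binary weight vectors, and we prove exponential hitting times. Finally, we derive lower bounds on the training loss and on the batch size that SR needs.

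## 1 Introduction

Training with quantized weights saves the most memory when no full-precision weights are stored. The standard method of this kind is stochastic rounding [2], which rounds the weights at random, without bias, after each update. At low precision it is markedly less accurate than methods such as BinaryConnect [3] that accumulate updates in floating point.

Li, De, Xu, Studer, Samet and Goldstein [1] explained this gap by treating SR as a Markov chain. Their main result for non-convex problems (Theorem 5 of [1]) says that the stationary distribution at learning rate $\alpha$ converges, as $\alpha\to0$, to a distribution $\tilde\pi$ that is positive at every state. Hence lowering the learning rate does not drive the iterates onto the minimizers.

Positivity is a weak conclusion, since a distribution with full support can have almost all of its mass at one point. The theorem also concerns only constant learning rates and infinite time, and it gives no lower bound on the loss.

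**Contributions.** We replace this qualitative statement with sharp quantitative ones.

- Theorem 1 bounds the concentration of SR over any finite run, for any loss and any schedule. Equality in the leading term holds in every dimension, and the correction for finite steps has the optimal order (Proposition 1). The bound applies in particular to $\tilde\pi$ (Corollary 1).
- Theorem 2 bounds $\tilde\pi(A)$ in terms of $|A|$. For binary weights the bound is exact for every value of $|A|$.
- Theorem 3 shows that individual runs avoid any fixed set of $e^{cd}$ weight vectors for exponentially long, even when started inside it.
- Theorem 4 gives an accuracy floor of order $d\Delta\sigma$ for smooth non-convex losses with up to exponentially many well-conditioned basins. Here $d$ is the dimension, $\Delta$ the grid spacing and $\sigma$ the gradient noise per weight.

## 2 Background and Related Work

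Most analyses of SR give upper bounds. Li et al. [1] obtain a floor of $\sqrt d\Delta G/2$ for convex losses, where $G^2$ bounds the second moment of the gradient. Li and De Sa [4] give dimension-free bounds, and Liu et al. [5] study the trade-off between batch size and precision.

The lower bounds we know of concern particular objectives. Yang et al. [6] prove a floor linear in $\Delta$ for a one-dimensional quadratic at every constant learning rate. Nikdan et al. [7] also show a failure of annealing on a one-dimensional quadratic. Wang and Mahoney [8] obtain two-sided risk bounds for random-feature regression, but they round the features and keep the weights exact.

The closest recent work is by Kim and Park [9]. For exact gradients and a constant step, they prove exponential hitting times and an error of order $d\Delta^2$ on quadratics with a random eigenbasis, and on certain related non-convex objectives. Their proof tracks a Hamming distance, as does our proof of Theorem 3. Our results allow stochastic gradients and adaptive schedules, and Theorem 1 assumes nothing about the loss.

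Our main tool descends from Alexandrov's maximum principle. This principle gives $L^{d/(d-1)}$ bounds for invariant measures of diffusions [10], and it has discrete versions due to Lawler [11] and to Kuo and Trudinger [12]. The difficulty with SR is that one step moves many coordinates in a correlated way, and that on a binary grid the loss of a factor of two would make the bound vacuous. We handle this by combining semi-discrete optimal transport [13] with the Knothe map [14], driven by the same random numbers that perform the rounding. The final use of the arithmetic–geometric mean inequality follows Gromov's proof of the isoperimetric inequality [15].

Theorem 2 answers a question of the type studied for biased random walks [16]. It uses the known description of extremal Santha–Vazirani sources [17, 18].

## 3 Training with Stochastic Rounding

Let $d\ge2$. The weights lie in a grid $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where each $\mathcal X_k\subset\mathbb R$ has at least two points and no accumulation point. The grid is *uniform* if consecutive points are always $\Delta$ apart. Binary weights correspond to $\mathcal X=\{-1,1\}^d$ and $\Delta=2$.

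**Stochastic Rounding (SR).** For $y$ strictly between consecutive grid points $a<b$ and for $\omega\in(0,1)$, let $Q(y,\omega)=b$ if $\omega>(b-y)/(b-a)$, and $Q(y,\omega)=a$ otherwise. Grid points are left unchanged. Thus $Q(y,\cdot)$ is non-decreasing and has mean $y$. With $Q$ applied coordinatewise, SR is the iteration

$$w^{t+1}=Q(w^t-\alpha_tg^t,\,U^t).\tag{1}$$

Here $\alpha_t>0$, the point $w^t-\alpha_tg^t$ lies in the convex hull of $\mathcal X$, and $U^t$ is uniform on $(0,1)^d$ and independent of $\alpha_t$, $g^t$ and the past. The learning rate $\alpha_t$ and the direction $g^t$ may depend on the history and the data in any way. In particular, (1) includes momentum and Adam.

**SR-SGD.** In this special case $\alpha_t$ is determined by the past. A fresh stochastic gradient $\nabla\tilde f(w^t)$ is then drawn, with mean $\nabla F(w^t)$ and a law that depends only on $w^t$. We define $g^t$ by $w^t-\alpha_tg^t=\Pi(w^t-\alpha_t\nabla\tilde f(w^t))$, where $\Pi$ clips to the range of the grid. This is the method analyzed in [1].

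**The distribution of a run.** Fix a horizon $T$ and put $\tau=\mathbb E\sum_{t<T}\alpha_t$. We assume that $\tau$ and $\mathbb E\sum_{t<T}\alpha_t\|g^t\|_1$ are finite. Let $q^t_k$ be the probability, given $(w^t,\alpha_t,g^t)$, that coordinate $k$ changes at step $t$. On a uniform grid, $q_k^t=\min\{1,\alpha_t|g_k^t|/\Delta\}$. We average over steps in proportion to their learning rates:

$$\hat{\mathbb E}\,\Phi(w,g,q)=\frac1\tau\,\mathbb E\sum_{t<T}\alpha_t\,\Phi(w^t,g^t,q^t).$$

Let $\pi$ be the law of $w$ under $\hat{\mathbb E}$. For a stationary chain with a constant learning rate, $\pi$ is the stationary distribution. Some weighting is needed for adaptive schedules, which can otherwise freeze the run at a chosen state. Since $w^0$ is arbitrary, the run may be any window of a longer run.

**Notation.** We write $a_\pm=\max\{\pm a,0\}$. Shannon entropy is $H$ and differential entropy is $h$, both in nats. The law $\pi$ conditioned on a set $A$ is $\pi_A$.

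## 4 Concentration Analysis

### 4.1 A Bound for Every Schedule

Fix any $\eta\in(0,\tfrac12]$. For $x$ with $\pi(x)>0$, define

$$m_k(x)=\hat{\mathbb E}[g_k\mid w=x],\qquad r_k(x)=\hat{\mathbb E}\big[|g_k|\,\mathbf 1\{q_k>\eta\}\mid w=x\big].$$

The *noise* and the *signal* of coordinate $k$ are

$$s_k(x)=\Big(\hat{\mathbb E}\big[|g_k|\mid w=x\big]+|m_k(x)|-2r_k(x)\Big)_+,\qquad \gamma_k=\mathbb E_\pi|m_k|+\frac{\mathbb E|w^T_k-w^0_k|}{\tau}.$$

If $w^T$ and $w^0$ have the same law, the last term of $\gamma_k$ is omitted. Let $s(x)$ and $\gamma$ be the geometric means of the $s_k(x)$ and of the $\gamma_k$.

For SR-SGD without clipping, $m(x)=\nabla F(x)$. The term $r_k$ vanishes when no step exceeds a fraction $\eta$ of the grid spacing. In that case $s_k$ is at least the mean absolute deviation of the stochastic gradient.

The analysis rests on a test function that rounding pushes upward at many prescribed states at once. All proofs are in the appendices.

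**Lemma 1.** *Let $c_1,\dots,c_d>0$, and let $\nu$ be a finitely supported distribution on $\mathcal X$. There are a function $\phi$ with $|\phi(y)-\phi(x)|\le\frac12\sum_kc_k|y_k-x_k|$ and, for each $x\in\mathcal X$, numbers $-c_k/2\le p_k^-\le p_k\le p_k^+\le c_k/2$ with two properties. First,*

$$\prod_k(p_k^+-p_k^-)\ge e^{-2\eta d}\,\nu(x)\prod_kc_k.\tag{2}$$

*Second, let $x+z$ be any point in the convex hull of $\mathcal X$, and put $q_k=\mathbb P(Q(x_k+z_k,U_k)\neq x_k)$. Then*

$$\mathbb E\,\phi(Q(x+z,U))-\phi(x)\ge\sum_{k:\,q_k\le\eta}\max\{p_k^-z_k,\,p_k^+z_k\}+\sum_{k:\,q_k>\eta}p_kz_k.\tag{3}$$

The total increase of $\phi$ over a run is limited, so the signal must offset this upward push. This gives our main result.

**Theorem 1.** *Every run of SR satisfies*

$$\Big(\sum_x\big[\pi(x)\,s(x)\big]^{\frac d{d-1}}\Big)^{\frac{d-1}d}\le e^{2\eta}\,\gamma.\tag{4}$$

*Moreover, let $A$ be a non-empty finite subset of the support of $\pi$ on which $s>0$. Then*

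$$H(\pi_A)\ge\sum_{k=1}^d\mathbb E_{\pi_A}\log\frac{s_k}{\gamma_k}+d\log\pi(A)-2\eta d.\tag{5}$$

*In particular, if $s\ge\sigma>0$ on $A$, then*

$$\pi(A)\le e^{2\eta}\,\frac\gamma\sigma\,|A|^{1/d}.\tag{6}$$

If the noise exceeds the signal by a factor $R$, then any set holding half of the mass has at least $(e^{-2\eta}R/2)^d$ points. Thus SR cannot have both small gradients and concentrated iterates. Neither smoothness of the loss nor an upper bound on the noise is required.

### 4.2 Toy Problems

Linear losses already show that Theorem 1 is sharp.

**Proposition 1.** *Consider stationary SR-SGD with a constant learning rate $\alpha$ on a finite uniform grid.*

*(a) Let the stochastic gradient have a law that does not depend on the weights, with independent coordinates that each take both signs, and let $\alpha\|\nabla\tilde f\|_\infty\le\eta\Delta$. Suppose that each coordinate either has two levels or has mean gradient zero. Then the left side of (4) equals $\gamma$, and $H(\pi)=\sum_k\mathbb E_\pi\log(s_k/\gamma_k)$.*

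*(b) Let $\mathcal X=\{-1,1\}^d$, $\alpha=2\eta$ and $\nabla\tilde f=\zeta\mathbf 1$, where $\zeta$ is a fair random sign. Then*

$$H(\pi)\le\sum_k\mathbb E_\pi\log\frac{s_k}{\gamma_k}-\frac{\eta d}4+\log(d+1).$$

Part (a) holds for arbitrarily small $\eta$, so the leading constant in (4) is optimal on every finite uniform grid. Part (b) shows that correlated noise makes a correction of order $\eta d$ necessary in (5).

### 4.3 Asymptotic Analysis

In this subsection we consider SR-SGD on a finite uniform grid. As in [1], each coordinate of the stochastic gradient takes both signs with positive probability at every state. We need only finite first moments. Put

$$u_k(x)=\mathbb E\big(\nabla_k\tilde f(x)\big)_-,\qquad v_k(x)=\mathbb E\big(\nabla_k\tilde f(x)\big)_+,$$

except that $u_k=0$ at the top level and $v_k=0$ at the bottom level. The limit $\tilde\pi$ of [1] is the stationary law of the continuous-time chain that jumps from $x$ to $x+\Delta e_k$ at rate $u_k(x)/\Delta$, and to $x-\Delta e_k$ at rate $v_k(x)/\Delta$.

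**Corollary 1.** *For every deterministic schedule with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, the law of the last iterate converges to $\tilde\pi$, and*

$$H(\tilde\pi)\ge\sum_{k=1}^d\mathbb E_{\tilde\pi}\log\frac{2\max\{u_k,v_k\}}{\mathbb E_{\tilde\pi}|u_k-v_k|}.$$

*Equality holds for the problems in Proposition 1(a).*

Uniform bounds on the rates give an exact answer for every set size. Choose $a_k$ and $b_k$ with $0<a_k\le u_k(x)+v_k(x)\le b_k$ for all $x$, and put $\theta_k=b_k/(a_k+b_k)$. Let $\rho$ be the law of $d$ independent bits with success probabilities $\theta_k$. Let $\rho^*(n)$ be the largest mass that $\rho$ gives to a set of at most $n$ points.

**Theorem 2.** *For every $A\subseteq\mathcal X$,*

$$\tilde\pi(A)\le\rho^*(|A|)\le|A|\prod_k\theta_k.$$

*On the binary grid, for all $0<a_k\le b_k$, there is a linear loss for which the first inequality is an equality for some set of each size.*

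For binary weights, apply the theorem to a point and to its complement. The conclusion $\tilde\pi(x)>0$ of [1] becomes

$$\prod_k(1-\theta_k)\le\tilde\pi(x)\le\prod_k\theta_k,$$

and both bounds are attained.

### 4.4 Individual Runs

A spread-out distribution leaves open the possibility that a run passes through a minimizer occasionally, so that one could keep the best iterate. The next result rules this out. Let $\mathcal F_t$ denote the history before $g^t$ is drawn.

**Theorem 3.** *Consider SR on a uniform grid, with $\alpha_t$ determined by $\mathcal F_t$. Suppose that, for some $a>0$ and $\lambda\ge1$ and for all $t$ and $k$,*

$$\alpha_t|g_k^t|\le\eta\Delta,\qquad a\le\mathbb E\big[|g_k^t|\mid\mathcal F_t\big]\le\lambda a.$$

*Put $\Lambda_t=(a/\Delta)\sum_{i<t}\alpha_i$ and $c=10^{-4}\lambda^{-3}$. For every starting point, every finite $A\subseteq\mathcal X$ and every $S\ge1$,*

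$$\mathbb P\big(w^t\in A\text{ for some }t\text{ with }1\le\Lambda_t\le S\big)\le S\big(2|A|e^{-cd}+4e^{-c/\eta}\big).$$

In one unit of the clock $\Lambda_t$, each weight changes a constant number of times on average. After the first unit, a set of $e^{cd/2}$ points is avoided for $\exp(\Omega(\min\{d,1/\eta\}))$ units.

The term in $1/\eta$ is necessary, up to a factor $\log d$ in the exponent. In Proposition 1(b), a streak of $n=\lceil\eta^{-1}\log(2d)\rceil$ draws of $\zeta=-1$ has probability $2^{-n}$. It takes the weights to $\mathbf 1$ with probability at least $1-d(1-\eta)^n\ge\frac12$.

## 5 What About the Training Loss?

If few grid points have low loss, then Theorem 1 forces the loss to be high. Consider SR-SGD on $\Delta\mathbb Z^d$ with $\alpha_t\le\bar\alpha$. Assume that $\nabla F$ is $L$-Lipschitz, that $F^\star=\inf F$ is finite, and that $\mathbb E\|\nabla\tilde f(x)\|^2\le G^2$ on the grid. Write

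$$\epsilon=\mathbb E_\pi F-F^\star,\qquad A(\delta)=\{x\in\mathcal X:F(x)-F^\star\le\delta\},\qquad V=\bar\alpha G^2+\sqrt d\,\Delta G.$$

We assume that noise persists at low loss. Precisely, there are $\sigma,\epsilon_0>0$ such that, for all $x\in A(\epsilon_0)$ and all $k$,

$$\mathbb E|\nabla_k\tilde f(x)|-2\,\mathbb E\Big[|\nabla_k\tilde f(x)|\,\mathbf 1\{\bar\alpha|\nabla_k\tilde f(x)|>\eta\Delta\}\Big]\ge\sigma.\tag{7}$$

The subtracted term is zero when steps are at most $\eta\Delta$, and it never exceeds $2\bar\alpha G^2/(\eta\Delta)$.

**Theorem 4.** *Under these assumptions, the following hold for every schedule, horizon and initialization.*

*(a) If $\epsilon\le\epsilon_0/2$, then*

$$\Big(\sqrt{8L\epsilon}+\sqrt{V/\tau}\Big)\,|A(2\epsilon)|^{1/d}\ge\tfrac12e^{-2\eta}\sqrt d\,\sigma.$$

*(b) Suppose that $F(x)-F^\star\ge\frac\mu2\operatorname{dist}(x,\mathcal M)^2$ on $A(\epsilon_0)$, for some $\mu>0$ and some set $\mathcal M\subset\mathbb R^d$ of $M$ points. Then*

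$$\epsilon\ge\Big(1-\frac\epsilon{\epsilon_0}\Big)\frac{e^{-2\eta}}{20}\sqrt{\frac\mu L}\;\frac{d\Delta\sigma}{M^{1/d}}-\frac{\mu d\Delta^2}{24}-\frac V{7L\tau}.$$

To read part (b), take $L/\mu=O(1)$, $M=e^{O(d)}$, $G=O(\sqrt d\sigma)$, $\bar\alpha=O(\Delta/\sigma)$ and $\epsilon_0\ge d\Delta\sigma$. Let $\Delta$ be below a small multiple of $\sigma/L$. Then every window in which $\tau$ exceeds a large multiple of $1/L$ has

$$\epsilon=\Omega(d\Delta\sigma)=\Omega(\sqrt d\,\Delta G).$$

This order cannot be improved. For a convex loss with minimizer $w^\star$, the argument of [1] gives $\epsilon\le V/2+\mathbb E\|w^0-w^\star\|^2/(2\tau)$.

The floor is not caused by a lack of good grid points, since rounding a minimizer to the nearest grid point costs at most $Ld\Delta^2/8$. Note that the bound concerns the quantized iterates. An average of them stored in full precision can do better [6].

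### 5.1 The Price of Big Batch Training

Li et al. proposed large batches as a remedy. Theorem 4 shows how large they must be.

**Corollary 2.** *Assume the smoothness, moment and growth conditions of Theorem 4(b). Suppose that each gradient averages $B$ independent samples, and that every coordinate of a single sample has mean absolute deviation at least $\sigma_1>0$ on $A(\epsilon_0)$. Let $\bar\alpha$ be sufficiently small, and let $\max\{\mu d\Delta^2,V/(L\tau)\}\le\delta\le\epsilon_0/2$. If $\epsilon\le\delta$, then*

$$B\ge c_0\,\frac{\mu}{L\,M^{2/d}}\Big(\frac{d\Delta\sigma_1}{\delta}\Big)^2$$

*for an absolute constant $c_0>0$.*

In this range, each bit removed from the weights multiplies the lower bound on the batch size by four.

## 6 Conclusion

We proved a sharp inequality that limits the concentration of SR for any loss and any schedule. It makes the non-concentration theorem of [1] quantitative, and it yields lower bounds on the loss and the batch size for non-convex problems. For binary weights we also found the exact worst case of the limiting distribution. We have not optimized the constants in Theorems 3 and 4, or their dependence on $\lambda$ and $L/\mu$. The loss bounds weaken when low-loss grid points are very numerous, as may happen in heavily overparameterized networks.

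## References

1. H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: A deeper understanding. NIPS, 2017.
2. S. Gupta, A. Agrawal, K. Gopalakrishnan, P. Narayanan. Deep learning with limited numerical precision. ICML, 2015.
3. M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. NIPS, 2015.
4. Z. Li, C. De Sa. Dimension-free bounds for low-precision training. NeurIPS, 2019.
5. T. Liu, M. Andronic, D. Gündüz, G. A. Constantinides. Training with fewer bits: Unlocking edge LLMs training with stochastic rounding. arXiv:2511.00874.
6. G. Yang, T. Zhang, P. Kirichenko, J. Bai, A. G. Wilson, C. De Sa. SWALP: Stochastic weight averaging in low-precision training. ICML, 2019.
7. M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101.
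8. Z. Wang, M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074.
9. N. Kim, S. Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845.
10. V. I. Bogachev, N. V. Krylov, M. Röckner. Elliptic and parabolic equations for measures. Russian Math. Surveys 64, 2009.
11. G. F. Lawler. Weak convergence of a random walk in a random environment. Comm. Math. Phys. 87, 1982.
12. H.-J. Kuo, N. S. Trudinger. Linear elliptic difference inequalities with random coefficients. Math. Comp. 55, 1990.
13. F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. Algorithmica 20, 1998.
14. H. Knothe. Contributions to the theory of convex bodies. Michigan Math. J. 4, 1957.
15. M. Gromov. Appendix I in V. Milman, G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.
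16. Y. Azar, A. Broder, A. Karlin, N. Linial, S. Phillips. Biased random walks. Combinatorica 16, 1996.
17. M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. J. Comput. Syst. Sci. 33, 1986.
18. A. Grudka et al. Free randomness amplification using bipartite chain correlations. Phys. Rev. A 90, 2014.
19. D. Freedman. On tail probabilities for martingales. Ann. Probab. 3, 1975.
20. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1994.
21. S. Szarek. On the best constants in the Khinchin inequality. Studia Math. 58, 1976.

# Appendices

## A Proof of Lemma 1

**Step 1: a convex function with prescribed cells.** This is the construction of [13]. Let $C=\prod_k[-c_k/2,c_k/2]$, let $Y$ be uniform on $C$, and let $S$ be the support of $\nu$. For $\lambda\in\mathbb R^S$ put

$$\chi_\lambda(p)=\max_{x\in S}\big(\langle p,x\rangle-\lambda_x\big),\qquad J(\lambda)=\mathbb E\chi_\lambda(Y)+\sum_{x\in S}\nu(x)\lambda_x.$$

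Adding a constant to every $\lambda_x$ leaves $J$ unchanged. If $\min_x\lambda_x=0$, then $\mathbb EY=0$ gives $J(\lambda)\ge\sum_x\nu(x)\lambda_x$. Hence the continuous function $J$ attains its minimum.

Ties in the maximum have probability zero, so $J$ is differentiable, with

$$\partial J/\partial\lambda_x=\nu(x)-\mathbb P\big(x\text{ attains the maximum in }\chi_\lambda(Y)\big).$$

Fix a minimizer $\lambda$. The cell of points $p\in C$ at which $x$ attains the maximum then has volume $\nu(x)\prod_kc_k$.

Define $\phi(x)=\max_{p\in C}(\langle p,x\rangle-\chi_\lambda(p))$, and let $K_x\subseteq C$ be the set of maximizers. This set is non-empty, compact and convex. The Lipschitz bound on $\phi$ is immediate, and

$$\phi(y)-\phi(x)\ge\langle p,y-x\rangle\qquad\text{for all }p\in K_x\text{ and all }y.\tag{8}$$

For $x\in S$ we have $\langle p,x\rangle-\chi_\lambda(p)\le\lambda_x$, with equality exactly on the cell of $x$. So $K_x$ is that cell. Therefore $\operatorname{vol}K_x\ge\nu(x)\prod_kc_k$ for every $x\in\mathcal X$.

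**Step 2: a one-dimensional entropy bound.** For a bounded non-decreasing function $R$ on $(0,1)$, put

$$\ell(R)=\frac1\eta\int_{1-\eta}^1R-\frac1\eta\int_0^\eta R.$$

Let $R$ be the quantile function of a bounded random variable $Z$ with a bounded density. We claim that

$$\ell(R)\ge e^{h(Z)-2\eta}.\tag{9}$$

Let $D(z)$ be the distance from $z$ to the interval $[R(\eta),R(1-\eta)]$, and put $\theta=\mathbb ED(Z)/(2\eta)>0$. Then

$$\ell(R)=R(1-\eta)-R(\eta)+2\theta=\int_{\mathbb R}e^{-D(z)/\theta}\,dz.$$

Gibbs' inequality, applied with the density $e^{-D/\theta}/\ell(R)$, gives

$$h(Z)\le\log\ell(R)+\mathbb ED(Z)/\theta=\log\ell(R)+2\eta.$$

**Step 3: a subgradient chosen by the rounding variables.** Fix $x$. We construct a random point $P\in K_x$ as a function of $U$. If $K_x$ has volume zero, let $P$ be any fixed point of $K_x$. Otherwise use the Knothe map. That is, let $R_k(\cdot\mid p_{<k})$ be the conditional quantile function of the $k$th coordinate of a uniform point of $K_x$, given its earlier coordinates, and set

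$$P_k=R_k(U_k\mid P_{<k}),\qquad k=1,\dots,d.$$

Then $P$ is uniform on $K_x$, and $P_{<k}$ is independent of $U_k$.

In both cases $\psi_k(\omega)=\mathbb E[P_k\mid U_k=\omega]$ is non-decreasing and takes values in $[-c_k/2,c_k/2]$. Define

$$p_k^-=\frac1\eta\int_0^\eta\psi_k,\qquad p_k=\int_0^1\psi_k,\qquad p_k^+=\frac1\eta\int_{1-\eta}^1\psi_k.$$

These numbers are ordered as required. If $K_x$ has volume zero, then $\nu(x)=0$ and (2) is trivial. Otherwise, linearity of $\ell$, inequality (9) and Jensen's inequality give

$$p_k^+-p_k^-=\mathbb E\,\ell\big(R_k(\cdot\mid P_{<k})\big)\ge\exp\big(h(P_k\mid P_{<k})-2\eta\big).$$

By the chain rule, $\sum_kh(P_k\mid P_{<k})=\log\operatorname{vol}K_x$. Multiplying over $k$ proves (2).

**Step 4: one rounding step.** Put $\xi_k(\omega)=Q(x_k+z_k,\omega)-x_k$. This function is non-decreasing and has integral $z_k$. Applying (8) with $p=P$ gives

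$$\mathbb E\,\phi(Q(x+z,U))-\phi(x)\ge\sum_k\mathbb E\big[P_k\,\xi_k(U_k)\big]=\sum_k\int_0^1\psi_k\xi_k.$$

Each integral is at least $p_kz_k$, by Chebyshev's integral inequality for two non-decreasing functions. Now suppose that $q_k\le\eta$.

- If $z_k>0$, then $\xi_k=(z_k/q_k)\mathbf 1\{\omega>1-q_k\}$. The average of $\psi_k$ over $(1-q_k,1)$ is at least $p_k^+$, so the integral is at least $p_k^+z_k$.
- If $z_k<0$, then $\xi_k=(z_k/q_k)\mathbf 1\{\omega\le q_k\}$. The average of $\psi_k$ over $(0,q_k)$ is at most $p_k^-$, so the integral is at least $p_k^-z_k$.
- If $z_k=0$, the integral is zero.

This proves (3). ∎

## B Proof of Theorem 1

Fix $c$ and $\nu$, and take $\phi$ from Lemma 1. Given $(w^t,\alpha_t,g^t)$, the increment $w_k^{t+1}-w_k^t$ has a constant sign and mean $-\alpha_tg_k^t$. Hence $\mathbb E|w_k^{t+1}-w_k^t|=\mathbb E\,\alpha_t|g_k^t|<\infty$, and the increments of $\phi(w^t)$ are integrable.

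Apply (3) with $x=w^t$ and $z=-\alpha_tg^t$, and sum over $t$. This gives

$$\frac1\tau\,\mathbb E\big[\phi(w^T)-\phi(w^0)\big]\ge\sum_x\pi(x)\sum_kJ_k(x).\tag{10}$$

Suppressing $k$ and the conditioning on $w=x$, we have

$$J=-pm+(p^+-p)\,u+(p-p^-)\,v,$$

where $u=\hat{\mathbb E}[g_-\mathbf 1\{q\le\eta\}]$ and $v=\hat{\mathbb E}[g_+\mathbf 1\{q\le\eta\}]$.

If $m\ge0$, rewrite this as

$$J=-p^+m+(p^+-p)(u+m)+(p-p^-)\,v.$$

Both $u+m$ and $v$ are non-negative, and both are at least $\hat{\mathbb E}g_+-r=\frac12(\hat{\mathbb E}|g|+|m|)-r$. So both are at least $s_k/2$. If $m<0$, the same reasoning, with $g_-$ in place of $g_+$, applies to

$$J=-p^-m+(p^+-p)\,u+(p-p^-)(v-m).$$

In both cases,

$$2J_k(x)\ge(p_k^+-p_k^-)\,s_k(x)-c_k|m_k(x)|.\tag{11}$$

The left side of (10) is at most $\frac1{2\tau}\sum_kc_k\mathbb E|w_k^T-w_k^0|$. It is zero if $w^T$ and $w^0$ have the same law. To see this, truncate $\phi$ to $[-n,n]$ and let $n\to\infty$. The truncated differences have mean zero and are dominated by $|\phi(w^T)-\phi(w^0)|$.

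Combining (10) and (11), we obtain

$$\sum_x\pi(x)\sum_k\big(p_k^+(x)-p_k^-(x)\big)s_k(x)\le\sum_kc_k\gamma_k.$$

By the arithmetic–geometric mean inequality and (2), the inner sum is at least $d\,e^{-2\eta}s(x)\big(\nu(x)\prod_kc_k\big)^{1/d}$. Choose $c_k=1/(\gamma_k+\delta)$ and let $\delta\downarrow0$. Then

$$\sum_x\pi(x)\,s(x)\,\nu(x)^{1/d}\le e^{2\eta}\gamma.\tag{12}$$

Taking the supremum over $\nu$ gives (4), by the duality of $\ell^d$ and $\ell^{d/(d-1)}$. Taking $\nu=\pi_A$ in (12) and using Jensen's inequality gives

$$\pi(A)\exp\Big(\mathbb E_{\pi_A}\log s-\frac{H(\pi_A)}d\Big)\le e^{2\eta}\gamma,$$

which is (5). Finally, (6) follows from $H(\pi_A)\le\log|A|$. ∎

## C Proof of Proposition 1

(a) Here $r_k=0$, and the coordinates are independent birth–death chains. So $\pi$ is the product of its marginals $\pi_k$.

Consider a coordinate with two levels, and put $a=\mathbb E(\nabla_k\tilde f)_+$ and $b=\mathbb E(\nabla_k\tilde f)_-$. Listing the bottom level first, we have $\pi_k=(a,b)/(a+b)$, $|m_k|=(b,a)$ and $s_k=(2b,2a)$. Hence $\gamma_k=2ab/(a+b)$.

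Consider a coordinate with $n$ levels, mean gradient zero and $\mathbb E|\nabla_k\tilde f|=\sigma$. Then $\pi_k$ is uniform and $s_k=\sigma$. Also $|m_k|$ equals $\sigma/2$ at the two end levels and zero elsewhere, so $\gamma_k=\sigma/n$.

In both cases $s_k(x)/\gamma_k=1/\pi_k(x_k)$. Thus $s(x)=\gamma\,\pi(x)^{-1/d}$, which gives both equalities.

(b) Here $s_k=1$ and $\gamma_k=\frac12$, so the sum in the statement equals $d\log2$. Given $\zeta$, each coordinate is independently reset to $-\zeta$ with probability $\eta$.

Let $Y$ and $Y'$ be the average of the coordinates before and after a step. Then $\mathbb E[Y'\mid Y,\zeta]=(1-\eta)Y-\eta\zeta$. Stationarity gives $\mathbb EY^2\ge(1-\eta)^2\mathbb EY^2+\eta^2$, so $\mathbb EY^2\ge\eta/2$.

The variable $Y$ takes $d+1$ values. By Hoeffding's inequality, at most $2^de^{-dy^2/2}$ states have average $y$. Therefore

$$H(\pi)\le\log(d+1)+d\log2-\frac d2\,\mathbb EY^2\le\log(d+1)+d\log2-\frac{\eta d}4.\qquad∎$$

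## D Proof of Corollary 1

Let $T_\alpha$ be the transition matrix of SR-SGD, and let $\mathcal L$ be the generator of the limiting chain, which is irreducible. Given the gradient, the probability of any move is at most $\alpha\|\nabla\tilde f\|_1/\Delta$. Dominated convergence therefore gives $T_\alpha=I+\alpha\mathcal L+o(\alpha)$.

On row vectors $z$ with zero sum, define $\|z\|_*^2=\int_0^\infty\|ze^{t\mathcal L}\|^2dt$. Then $2\langle z\mathcal L,z\rangle_*=-\|z\|^2$. So there is $\kappa>0$ such that, for small $\alpha$ and uniformly over distributions $p$,

$$\|pT_\alpha-\tilde\pi\|_*\le(1-\kappa\alpha)\|p-\tilde\pi\|_*+o(\alpha).$$

Iterating this along a schedule with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$ proves the first claim. Taking $p$ to be a stationary law $\pi_\alpha$ of $T_\alpha$ recovers $\pi_\alpha\to\tilde\pi$.

Now apply (5) with $T=1$, $w^0\sim\pi_\alpha$ and $A=\mathcal X$. Fix $\eta$ and let $\alpha\to0$. By dominated convergence,

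$$r_k\to0,\qquad s_k\to2\max\{u_k,v_k\}>0,\qquad \gamma_k\to\mathbb E_{\tilde\pi}|u_k-v_k|>0.$$

Letting $\eta\to0$ proves the bound. The equality cases follow from Appendix C. ∎

## E Proof of Theorem 2

Label the levels of each coordinate alternately by $+1$ and $-1$, and call this label the *parity*. Start the limiting chain with independent fair parities, and realize it as follows.

Coordinate $k$ has an independent Poisson clock of rate $(a_k+b_k)/\Delta$. When the clock rings, the coordinate moves up with probability $u_k/(a_k+b_k)$, moves down with probability $v_k/(a_k+b_k)$, and otherwise stays. Given all the clocks and the past, its new parity is $+1$ with probability in $[1-\theta_k,\theta_k]$.

Fix a time $t$ and condition on the clocks. Order the coordinates by their last ring before $t$, placing first those that never rang. When coordinate $k$ rings for the last time, the final parities of all earlier coordinates are already determined. So, given those parities, the final parity of coordinate $k$ is $+1$ with probability in $[1-\theta_k,\theta_k]$. The same holds for coordinates that never rang. In this order, the parity vector is a Santha–Vazirani source.

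The probability of a fixed set of parity vectors is affine in each of the $2^d-1$ conditional probabilities that define such a source. It is therefore maximized when each of them is an endpoint of its interval. For such an extremal source, record for each coordinate whether it took the value that had conditional probability $\theta_k$, breaking ties arbitrarily. This is a bijection of the cube, and it carries the source to $\rho$. Hence a set of at most $n$ parity vectors has probability at most $\rho^*(n)$.

The points of $A$ have at most $|A|$ distinct parity vectors. Averaging over the clocks and letting $t\to\infty$ gives $\tilde\pi(A)\le\rho^*(|A|)$. The second inequality holds because $\theta_k\ge\frac12$.

For equality on the binary grid, take a gradient whose law does not depend on $x$, with $\mathbb E(\nabla_k\tilde f)_-=b_k$ and $\mathbb E(\nabla_k\tilde f)_+=a_k$. Then $\tilde\pi=\rho$, and we let $A$ consist of its heaviest points. ∎

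## F Proof of Theorem 3

We use Bernstein's inequality for martingales. Let $Z$ be a martingale started at zero whose increments have norm at most $b$. Let $W$ be the sum of the conditional second moments of these norms. Then

$$\mathbb P\big(\sup_n\|Z_n\|>r,\ W\le v\big)\le2\exp\Big(-\frac{r^2}{2v+2br/3}\Big).\tag{13}$$

This holds for real martingales [19]. It also holds in Euclidean space when $W\le v$ almost surely [20, Theorem 3.4].

**Drift.** Let $y^t\in\{\pm1\}^d$ be the parity vector of $w^t$, as in Appendix E. Let $\xi_k^t$ indicate that coordinate $k$ moves at step $t$. Every move is by one level, so it flips the parity. Put $\beta_t=a\alpha_t/\Delta$ and $\bar q_k^t=\mathbb E[q_k^t\mid\mathcal F_t]$. Then

$$\beta_t\le\bar q_k^t\le\min\{\lambda\beta_t,\eta\}.$$

Let $z$ be the parity vector of a point of $A$, and let $D_t$ be the Hamming distance from $y^t$ to $z$. Then $D_{t+1}-D_t=\sum_kz_ky_k^t\xi_k^t$. Its conditional mean $\delta_t=\sum_kz_ky_k^t\bar q_k^t$ is at least $\beta_t(d-(1+\lambda)D_t)$, and also at least $-\eta D_t$. Hence

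$$\delta_t\ge-\frac{D_t}2\ \text{ always},\qquad\delta_t\ge\frac{\beta_td}2\ \text{ if }D_t\le\frac d{4\lambda}.\tag{14}$$

**Fluctuations.** For $j=0,\dots,\lfloor S\rfloor-1$, let window $j$ consist of the steps $t$ with $\Lambda_t\ge j$ and $\Lambda_{t+1}<j+2$. Membership is determined by $\mathcal F_t$, and $\sum\beta_t\le2$ over a window. Consider the martingales formed by the partial sums, over one window, of

$$Z=\sum_t\big(y_k^t(q_k^t-\bar q_k^t)\big)_{k\le d},\qquad Z'=\sum_t(q^t-\bar q^t),\qquad R_z=\sum_t\sum_kz_ky_k^t(\xi_k^t-q_k^t).$$

For $Z$ and $Z'$ we may take $b=\eta\sqrt d$ and $v=2\lambda\eta d$ in (13). Each therefore exceeds $\sqrt d/(40\lambda)$ in norm with probability at most $2e^{-c/\eta}$. If $Z'$ does not, then $\sum_{t,k}q_k^t\le3\lambda d$ over the window.

For $R_z$, reveal the rounding variables one coordinate at a time. The increments are at most $1$, and $W\le\sum_{t,k}q_k^t$. By (13), the probability that $W\le3\lambda d$ and $|R_z|$ exceeds $d/(40\lambda)$ is at most $2e^{-cd}$.

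Take a union bound over the windows and over $z$. Outside an event of probability $S(2|A|e^{-cd}+4e^{-c/\eta})$, none of these deviations occurs. The partial sums of $D_{t+1}-D_t-\delta_t$ equal $\langle z,Z\rangle+R_z$, so they are then at most $d/(20\lambda)$ in absolute value. Thus, over any consecutive steps of a window,

$$\Big|\sum(D_{t+1}-D_t-\delta_t)\Big|\le\frac d{10\lambda}.\tag{15}$$

**Conclusion.** Let $1\le\Lambda_t\le S$. Put $j=\lfloor\Lambda_t\rfloor-1$, and let $t_0$ be the first time with $\Lambda_{t_0}\ge j$. The steps $t_0,\dots,t-1$ lie in window $j$. Since every $\beta_i\le\frac12$, we have $\Lambda_t-\Lambda_{t_0}\ge\frac12$.

If $D_i\le d/(4\lambda)$ at all these steps, then (14) and (15) give $D_t\ge d/4-d/(10\lambda)>0$.

Otherwise, let $i$ be the last of these steps with $D_i>d/(4\lambda)$. By (14), $D_i+\delta_i>d/(8\lambda)$, and the later drifts are non-negative. So $D_t>d/(8\lambda)-d/(10\lambda)>0$.

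In both cases $y^t\ne z$. This holds for every $z$, so $w^t\notin A$. ∎

## G Proof of Theorem 4

We may assume that $\epsilon<\epsilon_0$, since otherwise there is nothing to prove. The learning rate is chosen before the gradient is drawn, and there is no clipping. Hence $m(x)=\nabla F(x)$, and (7) gives $s\ge\sigma$ on $A(\epsilon_0)$.

Smoothness gives $\|\nabla F\|^2\le2L(F-F^\star)$, so $\mathbb E_\pi\|\nabla F\|\le\sqrt{2L\epsilon}$. Write

$$w^T-w^0=-\sum_{t<T}\alpha_t\nabla F(w^t)+Z,$$

where $Z$ is a sum of martingale differences. The rounding variance in coordinate $k$ is at most $\Delta\alpha_t|g_k^t|$, so

$$\mathbb E\|Z\|^2\le\mathbb E\sum_{t<T}\big(\alpha_t^2\|g^t\|^2+\Delta\alpha_t\|g^t\|_1\big)\le\tau V.$$

Using $\gamma\le\frac1d\sum_k\gamma_k$ and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, we obtain

$$\sqrt d\,\gamma\le\Gamma:=\sqrt{8L\epsilon}+\sqrt{V/\tau}.\tag{16}$$

(a) Markov's inequality gives $\pi(A(2\epsilon))\ge\frac12$. If $A(2\epsilon)$ is infinite, the claim is trivial. Otherwise it follows from (6) and (16).

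(b) The set $A=A(\epsilon_0)$ is finite, and $\pi(A)\ge1-\epsilon/\epsilon_0$. Let $X\sim\pi_A$. Conditioning on a sublevel set cannot increase the mean loss, so $\mathbb EF(X)-F^\star\le\epsilon$.

Let $X^\circ$ be a point of $\mathcal M$ nearest to $X$. Let $Y$ equal $X-X^\circ$ plus an independent uniform point of $[-\Delta/2,\Delta/2]^d$. With $y=\epsilon+\mu d\Delta^2/24$, we have $\mathbb E\|Y\|^2\le2y/\mu$. Also,

$$H(X)\le\log M+H(X\mid X^\circ)=\log M+h(Y\mid X^\circ)-d\log\Delta.$$

Conditioning does not increase differential entropy, and the Gaussian maximum-entropy bound gives $e^{h(Y)/d}\le4.14\,(\mathbb E\|Y\|^2/d)^{1/2}$. Combining these facts with (5) and (16) yields

$$\Big(1-\frac\epsilon{\epsilon_0}\Big)e^{-2\eta}\frac{d\Delta\sigma}{M^{1/d}}\le4.14\,\Gamma\sqrt{2y/\mu}.$$

Put $y'=V/(8L\tau)$. Then $\Gamma\le\sqrt{8L}\,(\sqrt y+\sqrt{y'})$, and $\sqrt{yy'}\le y/5+5y'/4$. So the right side is at most

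$$4.14\cdot4\sqrt{\frac L\mu}\Big(\frac65y+\frac54y'\Big)\le20\sqrt{\frac L\mu}\Big(y+\frac V{7L\tau}\Big).$$

Rearranging gives the claim. ∎

## H Proof of Corollary 2

Fix a state in $A(\epsilon_0)$ and a coordinate. Let $\bar g$ be the batch gradient in that coordinate. Let $Y_1,\dots,Y_B$ be the differences between its samples and independent copies of them. The $Y_i$ are independent and symmetric, and $\mathbb E|Y_i|\ge\sigma_1$ by Jensen's inequality.

Khintchine's inequality [21] states that $\mathbb E|\sum_i\zeta_iy_i|\ge\|y\|/\sqrt2$ for independent fair signs $\zeta_i$. Hence

$$\mathbb E|\bar g|\ge\frac1{2B}\,\mathbb E\Big|\sum_iY_i\Big|\ge\frac{\mathbb E\|Y\|}{2\sqrt2\,B}\ge\frac{\mathbb E\|Y\|_1}{2\sqrt2\,B^{3/2}}\ge\frac{\sigma_1}{\sqrt{8B}}.$$

The subtracted term in (7) is at most $2\bar\alpha G^2/(\eta\Delta)$. So (7) holds with $\eta=\frac12$ and $\sigma=\sigma_1/(3\sqrt B)$ once $\bar\alpha$ is small enough. Theorem 4(b) now gives

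$$\Big(1+\frac1{24}+\frac17\Big)\delta\ge\frac1{120e}\sqrt{\frac\mu L}\;\frac{d\Delta\sigma_1}{M^{1/d}\sqrt B}.$$

Solving for $B$ proves the claim. ∎
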